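# Logarithmic failure of the Pinsker bound near the unit root in time-varying autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a first order autoregression with sub-Gaussian noise. Its time-varying coefficient $S$ lies in a periodic Sobolev ball of integer order $k\ge2$ and size $r>1$. Arkoun, Brua and Pergamenshchikov showed that, under a fixed stability margin $|S|\le1-\varepsilon$, the minimax quadratic risk normalized by $(n^{-1}\int(1-S^2))^{2k/(2k+1)}$ tends to the Pinsker constant. We find how fast the margin may shrink. The limit is unchanged if $n^{k/(k+1)}\varepsilon_n\to\infty$. If $n^{k/(k+1)}\varepsilon_n\to0$ and $\ln(1/\varepsilon_n)=o(n)$, the normalized minimax risk diverges, with exact order $|\ln(n^{k/(k+1)}\varepsilon_n)|^{2k/(2k+1)}$. The lower bound holds already for Gaussian noise. It uses the drift of a Brownian bridge to hide a perturbation of $S$ among the zeros of a random walk. The matching estimators depend on the parameters of the class.

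## 1 Introduction

### 1.1 Problem and motivations

Suppose that we observe
$$y_j=S(x_j)y_{j-1}+\xi_j,\qquad x_j=j/n,\quad 1\le j\le n,\tag{1.1}$$
where $y_0$ is a fixed constant and the $\xi_j$ are i.i.d. Their density $p$ belongs to the class $\mathcal P$ of densities with mean zero, variance one and $\mathbf Ee^{t\xi_1}\le e^{\sigma^2t^2/2}$ for all real $t$. Here $\sigma\ge1$ is fixed, so $\mathcal P$ contains the standard Gaussian density $p_0$. Write $\|\cdot\|$ for the norm of $L_2[0,1]$ and $|\cdot|_*$ for the uniform norm. The quadratic and robust risks are
$$\mathcal R_p(\hat S,S)=\mathbf E_{p,S}\|\hat S-S\|^2,\qquad \mathcal R^*(\hat S,S)=\sup_{p\in\mathcal P}\mathcal R_p(\hat S,S).$$

Throughout, an integer $k\ge2$ and numbers $r>1$, $L>0$ are fixed. Let $W$ be the set of 1-periodic Sobolev functions with $\sum_{i=0}^k\|S^{(i)}\|^2\le r$ and $|S|_*\le1$. Put
$$W_\varepsilon=\{S\in W:\ |S|_*\le1-\varepsilon,\ |\dot S|_*\le L\},\qquad \varsigma(S)=\int_0^1(1-S^2(x))\,dx,\qquad \alpha=\frac{2k}{2k+1}.$$
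Our subject is the normalized minimax risk
$$\mathfrak R_n(\varepsilon)=\inf_{\hat S}\sup_{S\in W_\varepsilon}\Big(\frac n{\varsigma(S)}\Big)^{\alpha}\mathcal R^*(\hat S,S).$$

Arkoun, Brua and Pergamenshchikov [3] studied this normalization for fixed $\varepsilon\in(0,1)$. Their Theorem 4.1, whose proof uses only Gaussian noise, gives
$$\liminf_{n\to\infty}\inf_{\hat S}\sup_{S\in W_\varepsilon}\Big(\frac n{\varsigma(S)}\Big)^{\alpha}\mathcal R_{p_0}(\hat S,S)\ \ge\ \mathbf l_k(r):=((2k+1)r)^{1-\alpha}\Big(\frac k{\pi(k+1)}\Big)^{\alpha}.\tag{1.2}$$
They attain the bound with the sequential model selection procedure of [2]. Since $\mathbf l_k(r)$ is the constant of Pinsker [11], the model (1.1) behaves like a signal in white noise of intensity $\varsigma(S)/n$. A similar formula holds in heteroscedastic regression [7].

This intensity vanishes at the unit root, so the formula promises better and better accuracy as $S$ approaches $\pm1$. We ask how long the promise can be kept. The answer depends on
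$$\Lambda_n(\varepsilon)=1+\max\Big(0,\ \ln\frac1{n^{k/(k+1)}\varepsilon}\Big).$$
For margins $\varepsilon_n\le1/2$ with $\ln(1/\varepsilon_n)=o(n)$, we prove that $\mathfrak R_n(\varepsilon_n)$ has exact order $\Lambda_n(\varepsilon_n)^\alpha$. We also prove that it tends to $\mathbf l_k(r)$ when $n^{k/(k+1)}\varepsilon_n\to\infty$. The formula therefore breaks down at the margin $n^{-k/(k+1)}$, well before the usual local-to-unity scale $1/n$.

Minimax rates for time-varying autoregression under a fixed margin go back to [9]. Limit theory near the unit root is given in [10] for a constant coefficient and in [5] for a functional one. Andrews and Li [1] construct pointwise confidence intervals that are valid across stationary and nonstationary periods. Their two asymptotic regimes are separated by comparing the memory of the process with the smoothing window. At the margin $n^{-k/(k+1)}$ these two lengths coincide for the optimal window. We know of no earlier minimax bound for the normalized risk with a vanishing margin, and of no earlier appearance of the logarithmic loss.

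### 1.2 Main tools

The lower bound rests on the following example. A random walk observed over $D$ windows comes close to zero in about $\sqrt D$ of them. One can force it to zero in a prescribed window by using the drift of a Brownian bridge, and this drift has the form allowed in (1.1). Doing so costs only $\frac12\ln D+O(1)$ in Kullback–Leibler divergence, whereas identifying the window requires $\ln D$.

We spend part of the difference on a bump of $1-S$, placed in that window, with mass of order $\ln D$. The bump cannot be located. Its contribution to the loss is quadratic in $\ln D$, while the bridge and the bump contribute only linearly to $\varsigma(S)$. For very small margins we use instead a two-point argument of the type in [4, 8].

For the upper bounds we threshold block least squares estimators towards $\pm1$, in the manner of sparse estimation [6]. The block length is chosen by a variant of Lepski's rule [8]. To obtain the exact constant we pass to a regression scheme with martingale noise, as in [2, 3], and apply Pinsker's filter. Apart from (1.2), the proofs are self-contained.

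### 1.3 Organization of the paper

Section 2 introduces the block estimators and Section 3 the estimation procedures. The results are stated in Section 4. Section 5 collects information inequalities. The lower bound is proved in Section 6 and the upper bounds in Section 7. The Appendix contains the auxiliary proofs.

The letters $c,C$ denote positive constants depending at most on $k,r,L,\sigma,y_0$. All statements for large $n$ are uniform in $S$ and $p$.

## 2 Block least squares estimation

Let $S\in W$ and $g=1-S^2$. For an integer $1\le d\le n/4$, put $N=n/d$ and $I_l=((l-1)/d,l/d]$, $1\le l\le d$. With sums over those $j$ for which $x_j\in I_l$, define
$$A_l=\sum y_{j-1}^2,\qquad m_l=\sum y_{j-1}\xi_j,\qquad \mu_lf=\frac1{A_l}\sum y_{j-1}^2f(x_j).$$
Almost surely $A_l>0$, and $\mu_l$ is an observable probability measure on $I_l$. The least squares estimator on the block is
$$\frac1{A_l}\sum y_{j-1}y_j=\mu_lS+\frac{m_l}{A_l}.$$
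Let $\hat\theta_l$ be its projection onto $[-1,1]$, and set
$$\eta_l=\hat\theta_l-\mu_lS,\qquad G_l=N\sup_{I_l}g,\qquad \mathcal G_l=\sigma\{y_j:\ j\le nl/d\}.$$
Then $|\eta_l|\le\min(2,|m_l|/A_l)$. Since $\mu_lS$ is a value taken by $S$ on $I_l$,
$$\tfrac12\inf_{I_l}g\le1-|\mu_lS|\le G_l/N.\tag{2.1}$$

The next two propositions are proved in the Appendix. They need no stability margin and hold for all $p\in\mathcal P$.

**Proposition 2.1.** *There is $C_0=C_0(\sigma)\ge1$ such that, for all $q\ge1$,*
$$\mathbf P\big(N|\eta_l|>C_0\sqrt{q(G_l+q)}\ \big|\ \mathcal G_{l-1}\big)\le3e^{-q}.$$
*Consequently $\mathbf E((N\eta_l)^4\,|\,\mathcal G_{l-1})\le C(1+G_l)^2$.*

For a constant coefficient and Gaussian noise, a bound of this kind is obtained in [12] by a similar Laplace transform argument.

**Proposition 2.2.** *Let $0<\gamma\le1/16$, and assume that*
$$d+N\int_0^1|\dot g|\le\gamma^2n\varsigma(S).\tag{2.2}$$
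*Then there are $(\mathcal G_l)$-martingale differences $\zeta_l$ such that*
$$\sum_{l=1}^d\mathbf E\zeta_l^2\le(1+C\gamma^{1/4})\frac{n\varsigma(S)}{N^2},\qquad \sum_{l=1}^d\mathbf E(\eta_l-\zeta_l)^2\le C\gamma^{1/8}\frac{n\varsigma(S)}{N^2}.$$

## 3 Model selection

We impose the following condition on the margin.

**H:** *$\varepsilon=\varepsilon_n\in(0,1/2]$ and $\ln(1/\varepsilon_n)=o(n)$.*

Put
$$\lambda=\Lambda_n(\varepsilon),\qquad \tau=4C_0^2(6k+7)\lambda,\qquad \mathcal D=\{1,2,4,\dots\}\cap\big[1,(n/\lambda)^{2/(2k+1)}\big].$$
By **H** we have $\lambda=o(n)$. Hence, for large $n$, $N=n/d>\tau>4$ for every $d\in\mathcal D$. For such $d$ define
$$\theta_l^\circ=\begin{cases}\operatorname{sign}\hat\theta_l&\text{if }N(1-|\hat\theta_l|)\le\tau,\\ \hat\theta_l&\text{otherwise,}\end{cases}\qquad Q_d(f)=\frac1d\sum_{l=1}^d(\theta^\circ_l-\mu_lf)^2,$$
and
$$\mathcal C_d=\{f\in W:\ Q_{d'}(f)\le K_1(d')^{-2k}\ \text{ for all }d'\in\mathcal D,\ d'\le d\}.$$
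These sets are convex and compact in $C[0,1]$. We take $K_1\ge4$, so that $\mathcal C_1=W$. Let $S^\circ$ be the element of least $L_2$ norm in the nonempty set $\mathcal C_d$ with the largest $d\in\mathcal D$. The first estimator is
$$\tilde S=\begin{cases}s&\text{if }\|S^\circ-s\|\le K_2(\lambda/n)^\alpha\text{ for a constant }s\in\{-1,1\},\\ S^\circ&\text{otherwise.}\end{cases}\tag{3.1}$$
For large $n$ at most one $s$ qualifies, and $\tilde S\in W$ because $r>1$. The constants $K_1,K_2$ depend only on $k,r,\sigma$ and are chosen in Section 7.

To reach the Pinsker constant we refine $\tilde S$. Let $\Pi_h$ be the operator that multiplies the Fourier coefficient of index $j\in\mathbb Z$ by $(1-|2\pi jh|^k)_+$. Fix $\kappa\in\{1,1/2,1/3,\dots\}$. For a trial value $u$ of $\varsigma(S)$, set
$$a_k=\frac{2k^2}{\pi(k+1)(2k+1)},\qquad h=\Big(\frac{a_ku}{2krn}\Big)^{1/(2k+1)},\qquad d=\Big\lceil\frac1{\kappa h}\Big\rceil,$$
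$$\hat S_u=\Pi_h\Big(\tilde S+\sum_{l=1}^d(\hat\theta_l-\mu_l\tilde S)\mathbf 1_{I_l}\Big).\tag{3.2}$$
Let $u_i=e^{-i\kappa^2}$, $\hat\varsigma=\max(\varepsilon,\varsigma(\tilde S))$ and $\hat\imath=\lfloor\kappa^{-2}\ln(1/\hat\varsigma)\rfloor$. The second estimator, $S^*_\kappa$, is the pointwise projection onto $[-1,1]$ of the average
$$\kappa\sum_{i=\hat\imath}^{\hat\imath+1/\kappa-1}\hat S_{u_i}.$$
It is used only when $n^{k/(k+1)}\varepsilon\to\infty$. In that case all the values of $d$ involved are at most $n/4$ for large $n$.

## 4 Main results

Recall that $k\ge2$ and $r>1$. We begin with the lower bound.

**Theorem 4.1.** *Under **H**,*
$$\liminf_{n\to\infty}\ \Lambda_n(\varepsilon_n)^{-\alpha}\inf_{\hat S}\sup_{S\in W_{\varepsilon_n}}\Big(\frac n{\varsigma(S)}\Big)^\alpha\mathcal R_{p_0}(\hat S,S)\ \ge\ c.$$

The upper bounds need stability only on average. They hold on the set
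$$\overline W_\varepsilon=\{S\in W:\ \varsigma(S)\ge\varepsilon\}\supset W_\varepsilon.$$

**Theorem 4.2.** *Under **H**, the estimator (3.1) satisfies*
$$\limsup_{n\to\infty}\ \Lambda_n(\varepsilon_n)^{-\alpha}\sup_{S\in\overline W_{\varepsilon_n}}\Big(\frac n{\varsigma(S)}\Big)^\alpha\mathcal R^*(\tilde S,S)\ \le\ C.$$

**Theorem 4.3.** *Let $\varepsilon_n\le1/2$ and $n^{k/(k+1)}\varepsilon_n\to\infty$. Then, for each fixed $\kappa$,*
$$\limsup_{n\to\infty}\sup_{S\in\overline W_{\varepsilon_n}}\Big(\frac n{\varsigma(S)}\Big)^\alpha\mathcal R^*(S^*_\kappa,S)\ \le\ \mathbf l_k(r)+C\kappa.$$

Combining these theorems with (1.2) for $\varepsilon=1/2$, and letting $\kappa\to0$, we obtain the following.

**Corollary 4.1.** *Under **H** we have $\mathfrak R_n(\varepsilon_n)\asymp\Lambda_n(\varepsilon_n)^\alpha$. In particular, $\mathfrak R_n(\varepsilon_n)$ is bounded if and only if $\liminf n^{k/(k+1)}\varepsilon_n>0$. If $n^{k/(k+1)}\varepsilon_n\to\infty$, then $\mathfrak R_n(\varepsilon_n)\to\mathbf l_k(r)$.*

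For example, $\mathfrak R_n(n^{-b})$ tends to the Pinsker constant for $0<b<k/(k+1)$. It has order $(\ln n)^{2k/(2k+1)}$ for every $b>k/(k+1)$.

One might suspect that the logarithm is only a price for not knowing $\varsigma(S)$. The next result shows that it is present in the ordinary minimax risk as well.

**Theorem 4.4.** *Let $n\delta_n/\ln n\to\infty$ and $n^{k/(k+1)}\delta_n\to0$. Then*
$$\inf_{\hat S}\ \sup_{S\in W,\ \varsigma(S)\le\delta_n}\mathcal R^*(\hat S,S)\ \asymp\ \Big(\frac{\delta_n}n\,\ln\frac1{n^{k/(k+1)}\delta_n}\Big)^{2k/(2k+1)}.$$
*The same holds with $\mathcal R_{p_0}$ in place of $\mathcal R^*$.*

**Remark 1.** In white noise of intensity $\delta_n/n$, Pinsker's filter has risk $O((\delta_n/n)^\alpha)$ on the whole Sobolev ball. So, in the range of Theorem 4.4, the white noise analogy gives the wrong rate.

**Remark 2.** The condition $r>1$ lets the ball contain a Sobolev neighbourhood of the constants $\pm1$. For $r<1$ one has $\varsigma(S)\ge1-r$, and the normalization cannot degenerate.

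**Remark 3.** Our estimators use $k,r,\sigma$ and $\varepsilon_n$. Unlike [3], we do not treat adaptation to $k,r$ or a slowly growing noise parameter. We also do not determine the limit of $\mathfrak R_n$ in the window $\varepsilon_n\asymp n^{-k/(k+1)}$, or the constant in front of the logarithm.

## 5 Information inequalities

In this section and the next the noise is standard Gaussian. Let $\mathbf P_S$ be the law of the observations, $\mathbf K$ the Kullback–Leibler divergence, and $v_j=\mathbf E_Sy_j^2$. Then
$$v_j=S^2(x_j)v_{j-1}+1,\qquad \mathbf K(\mathbf P_S,\mathbf P_{S'})=\frac12\sum_{j=1}^n(S(x_j)-S'(x_j))^2\,v_{j-1}.\tag{5.1}$$

A bump of $1-S$ shrinks the process, and so reduces the information about itself. The next lemma quantifies this.

**Lemma 5.1.** *Let $0\le S\le1$, and let $0\le F_j\le\min(b,1-S(x_j))$ for $s<j\le t$. Then*
$$\sum_{s<j\le t}F_j^2v_{j-1}\le b\,(t-s+v_s).$$

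**Proof.** We have $F_j^2v_{j-1}\le b(1-S^2(x_j))v_{j-1}=b(1+v_{j-1}-v_j)$, and the sum telescopes. ∎

By the data processing inequality, for any probability measures $P,Q$ and any event $E$,
$$\mathbf K(P,Q)\ge P(E)\ln\frac1{Q(E)}-\ln2.\tag{5.2}$$
Now let $\omega$ be uniform on $\{1,\dots,D\}$, let the data have law $P_\omega$, and let $\hat\omega$ be any estimator of $\omega$. Apply (5.2) to the event $\{\hat\omega=\omega\}$, comparing the joint law with the product of the uniform law and $Q$. This gives Fano's inequality: for any $Q$,
$$\mathbf P(\hat\omega\ne\omega)\ge1-\frac{\max_i\mathbf K(P_i,Q)+\ln2}{\ln D}.\tag{5.3}$$

## 6 Lower bound

A smooth periodic function satisfies $\|S^{(i)}\|\le\|S^{(k)}\|$ for $1\le i\le k$, and $|\dot S|_*\le\|S^{(2)}\|$. Hence it belongs to $W_\varepsilon$ as soon as
$$0\le S\le1-\varepsilon,\qquad \|S^{(k)}\|^2\le\min\big((r-1)/k,\ L^2\big).\tag{6.1}$$
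Fix $C^\infty$ functions $\psi,\chi:\mathbb R\to[0,1]$. We require that $\psi\not\equiv0$ be supported in $[0,1]$, that $\chi=0$ on $(-\infty,1]$, and that $\chi=1$ on $[2,\infty)$.

**Proposition 6.1.** *There are constants $z_0>1$ and $C_1,c>0$ with the following property. Let $T\le n$ be an integer such that $z:=Tn^{-k/(k+1)}\ge z_0$. Then there is a finite set $\Sigma\subset W_{1/T}$ with*
$$\max_{S\in\Sigma}\varsigma(S)\le C_1\frac{\ln z}T,\qquad \inf_{\hat S}\max_{S\in\Sigma}\mathcal R_{p_0}(\hat S,S)\ge c\Big(\frac{\ln^2z}{nT}\Big)^\alpha.$$

**Proof.** *Step 1: construction.* For a constant $K\ge1$ chosen below, put
$$M=\frac{\ln z}{28},\qquad w=\Big\lceil K\Big(\frac{M^2n^{2k}}T\Big)^{1/(2k+1)}\Big\rceil,\qquad D=\Big\lfloor\frac T{3w}\Big\rfloor,\qquad J=\Big\lfloor\frac nT\Big\rfloor.$$
Note that $z\le n^{1/(k+1)}$ and $n^{2k-1}\le n^{2k}/T=T^{2k+1}z^{-2k-2}$. So, once $z_0$ is large enough in terms of $K$,
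$$M\ge1,\qquad w\ge z,\qquad 16\le z\le D\le z^2,\qquad 3Dw\le T\le4Dw,\qquad y_0^2\le T,\qquad \frac1T+\frac Mw\le1.$$

Define $b(u)=0$ for $u\le0$, and
$$b(u)=\frac1u\,\chi\Big(\frac uw\Big)\Big(1-\chi\Big(\frac u{Dw}\Big)\Big)\quad(u>0),\qquad F(t)=b(-t)+\frac Mw\,\psi\Big(\frac tw\Big).$$
The function $b$ is the bridge drift. It vanishes outside $(w,2Dw)$ and equals $1/u$ on $[2w,Dw]$. Also $|b^{(k)}(u)|\le Cu^{-k-1}$. The second term of $F$ is the bump. Thus $F$ is supported in $[-2Dw,w]$, and
$$0\le F\le\frac Mw,\qquad \int F\le\ln(2D)+M\le C\ln z,\qquad \int(F^{(k)})^2\le CM^2w^{-2k-1}.$$

For $\omega\in\{1,\dots,D\}^J$ and $x\in[0,1]$, set
$$S_\omega(x)=1-\frac1T-\sum_{\nu=1}^JF(nx-t_\nu),\qquad t_\nu=(\nu-1)T+2Dw+(\omega_\nu-1)w.$$
The $\nu$-th term is supported in the cell $[(\nu-1)T/n,\nu T/n]$. Therefore $S_\omega$ has a smooth periodic extension, $0\le S_\omega\le1-1/T$, and
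$$\|S_\omega^{(k)}\|^2\le CJn^{2k-1}M^2w^{-2k-1}\le CK^{-2k-1}.$$
Fix $K$ so that (6.1) holds with $\varepsilon=1/T$, and let $\Sigma=\{S_\omega\}$. The first assertion follows from $\varsigma(S_\omega)\le2\int_0^1(1-S_\omega)\le2(1+\int F)/T$.

*Step 2: information in one cell.* Fix $\nu$ and write $t=t_\nu$. Let $S'$ be $S_\omega$ with the $\nu$-th term removed. It does not depend on $\omega_\nu$. By (5.1),
$$2\mathbf K(\mathbf P_{S_\omega},\mathbf P_{S'})=\sum_jF^2(j-t)\,v_{j-1},$$
where $v_j$ is computed under $S_\omega$. Since $S_\omega^2\le1-1/T$, induction gives $v_j\le T\le4Dw$ for all $j$. Write $j=t-u$ and $V(u)=v_{t-u-1}$, and split the sum into three parts.

The terms with $Dw<u<2Dw$ contribute at most $Dw\cdot(Dw)^{-2}\cdot4Dw=4$.

For $2w\le u\le Dw$ we have $0\le S_\omega(x_{t-u})\le1-1/u$. Hence
$$\frac{V(u-1)}{(u-1)^2}\le\frac{V(u)}{u^2}+\frac1{(u-1)^2}.$$
Iterating downwards from $u=Dw$, we get
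$$\frac{V(u)}{u^2}\le\frac4{Dw}+\frac1{u-1},\qquad 2w-1\le u\le Dw.\tag{6.2}$$
So the terms with $2w\le u\le Dw$ contribute at most $4+\ln D$.

Finally, (6.2) gives $v_{t-2w}=V(2w-1)\le16w/D+3w\le4w$. By Lemma 5.1, the terms with $t-2w<j\le t+w$ contribute at most $(M/w)(3w+4w)=7M\le\frac14\ln D$. Altogether,
$$\mathbf K(\mathbf P_{S_\omega},\mathbf P_{S'})\le4+\tfrac58\ln D.\tag{6.3}$$

*Step 3: the Bayes risk.* Give $\omega$ the uniform distribution. Condition on its coordinates other than $\omega_\nu$, and apply (5.3) with $Q=\mathbf P_{S'}$. By (6.3), for large $z_0$ every estimator of $\omega_\nu$ errs with probability at least $1/4$.

On the $\nu$-th cell, $S_\omega$ is one of $D$ functions, determined by $\omega_\nu$. Take two of them. On the support of the later bump, the function with the earlier bump equals $1-1/T$. Their squared $L_2$ distance on the cell is therefore at least
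$$\Delta^2=\frac{\|\psi\|^2M^2}{nw}.$$
Given $\hat S$, estimate $\omega_\nu$ by the nearest of these $D$ functions. An error forces a loss of at least $\Delta^2/4$ on the cell. Summing over the $J\ge n/(2T)$ cells, the Bayes risk is at least
$$\frac{J\Delta^2}{16}\ge\frac{cM^2}{Tw}\ge c\Big(\frac{M^2}{nT}\Big)^\alpha.$$
This proves Proposition 6.1. ∎

**Proof of Theorem 4.1.** Let $n$ be large. Put $T=\lfloor\min(1/\varepsilon,n)\rfloor$ and $z=Tn^{-k/(k+1)}$. There are three cases.

If $z<z_0$, then $\Lambda_n(\varepsilon)\le1+\ln(2z_0)$. The claim follows from (1.2), since $W_{1/2}\subset W_\varepsilon$.

If $z\ge z_0$ and $\varepsilon\ge n^{-2}$, then $\Lambda_n(\varepsilon)\le C\ln z$. Since $W_{1/T}\subset W_\varepsilon$, Proposition 6.1 bounds the normalized risk from below by $c(\ln z)^\alpha$.

It remains to treat $\varepsilon<n^{-2}$. Now take
$$M=\frac\alpha4\ln\frac1\varepsilon,\qquad w=\big\lceil K(M^2n^{2k-1})^{1/(2k+1)}\big\rceil,$$
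$$S_0=1-\varepsilon,\qquad S_1(x)=1-\varepsilon-\frac Mw\,\psi\Big(\frac{nx}w\Big).$$
By **H** we have $1\le M=o(n)$. Hence $y_0^2\le w\le n$ and $M/w\to0$. For a large constant $K$, both functions satisfy (6.1). Moreover
$$\varsigma(S_0)\le2\varepsilon,\qquad \varsigma(S_1)\le\frac{4M}n,\qquad \Delta^2:=\|S_1-S_0\|^2\ge c\Big(\frac Mn\Big)^{2\alpha},$$
and Lemma 5.1 gives $\mathbf K(\mathbf P_{S_1},\mathbf P_{S_0})\le M$.

Let $E=\{\|\hat S-S_0\|\ge\Delta/2\}$. If $\mathbf P_{S_1}(E)\le1/2$, the normalized risk at $S_1$ is at least $(n^2/(4M))^\alpha\Delta^2/8\ge cM^\alpha$. Otherwise (5.2) gives $\mathbf P_{S_0}(E)\ge e^{-2M}/4$. The normalized risk at $S_0$ is then at least
$$cM^{2\alpha}(n\varepsilon)^{-\alpha}e^{-2M}\ge cM^{2\alpha},$$
because $(n\varepsilon)^{-\alpha}\ge\varepsilon^{-\alpha/2}=e^{2M}$. Since $\Lambda_n(\varepsilon)\le CM$, the theorem follows. ∎

**Proof of the lower bound in Theorem 4.4.** Let $\Lambda=\Lambda_n(\delta_n)$, so that $\Lambda\to\infty$ and $\Lambda=O(\ln n)$. Apply Proposition 6.1 with $T=\lceil2C_1\Lambda/\delta_n\rceil$. Then $T\le n$ for large $n$, and $\ln z=\Lambda+\ln\Lambda+O(1)$. Hence $\varsigma\le\delta_n$ on $\Sigma$, and the minimax risk is at least $c(\Lambda\delta_n/n)^\alpha$. ∎

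## 7 Upper bound

**Proposition 7.1.** *Assume **H**. The constants $K_1,K_2$ can be chosen so that, for large $n$, all $S\in W$ and all $p\in\mathcal P$,*
$$\mathbf P_{p,S}\Big(\|\tilde S-S\|^2>C\Big(\frac{\lambda\delta}n\Big)^\alpha\Big)\le\frac{4\varepsilon}n,\qquad\text{where }\delta=\max(\varsigma(S),\varepsilon).$$

**Proof.** Put $\bar\delta=\max(\delta,\lambda/n)$ and $d_*=(n/(\lambda\bar\delta))^{1/(2k+1)}$. Then $1\le d_*\le(n/\lambda)^{2/(2k+1)}$. For $d\in\mathcal D$ with $d\le d_*$, write
$$B=n^2d^{-2k-1},\qquad Z_l=N|\theta_l^\circ-\mu_lS|,\qquad \Phi_l=\min(G_l^2,\tau G_l).$$
The inequality $d\le d_*$ implies
$$B\ge\lambda n\delta,\qquad \frac dB=\frac{d^{2k+2}}{n^2}\le\big(n^{k/(k+1)}\varepsilon\big)^{-(2k+2)/(2k+1)}\le e^{2\lambda}.\tag{7.1}$$
In particular, Lemma A.2(c) gives $\sum_l\Phi_l\le CB$. We first show that $\sum_lZ_l^2\le CB$ with high probability.

*Step 1: conditional means.* We always have $Z_l\le N|\eta_l|+\tau$. Call a block *light* if $G_l\le\tau/2$, and *heavy* otherwise.

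On a heavy block $\Phi_l\ge\tau G_l/2\ge\tau^2/4$. So Proposition 2.1 gives $\mathbf E(Z_l^2|\mathcal G_{l-1})\le C\Phi_l$.

On a light block with $N|\eta_l|\le\tau/2$, (2.1) and $\tau<N$ show that $\theta_l^\circ=\operatorname{sign}\mu_lS$, and hence $Z_l\le G_l$. Therefore, on every light block,
$$Z_l^2\le\Phi_l+9(N\eta_l)^2\mathbf 1_{\{N|\eta_l|>\tau/2\}}.\tag{7.2}$$
By the choice of $\tau$, light blocks also satisfy
$$C_0\sqrt{q(G_l+q)}\le\tau/2\qquad\text{for }1\le q\le(6k+7)\lambda.\tag{7.3}$$
By Proposition 2.1 and the Cauchy–Schwarz inequality, the last term of (7.2) has conditional mean at most $C\tau e^{-(6k+7)\lambda/2}\le Ce^{-2\lambda}$. Thus, for all blocks, and using (7.1),
$$\mathbf E(Z_l^2\,|\,\mathcal G_{l-1})\le C(\Phi_l+e^{-2\lambda}),\qquad \sum_{l=1}^d(\Phi_l+e^{-2\lambda})\le CB.\tag{7.4}$$

*Step 2: concentration.* Take $q=\ln(n^2/\varepsilon)$, so that $q\le\lambda+3\ln n$. Let $\Omega$ be the event that $N|\eta_l|\le C_0\sqrt{q(G_l+q)}$ for all blocks and all $d\in\mathcal D$. There are at most $n$ such blocks, so $\mathbf P(\Omega^c)\le3\varepsilon/n$.

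Suppose first that $\ln n\le(2k+2)\lambda$. Then $q\le(6k+7)\lambda$. On $\Omega$, light blocks satisfy $Z_l^2\le\Phi_l$ by (7.2) and (7.3). Heavy blocks satisfy $Z_l^2\le C\tau G_l\le C\Phi_l$. Hence $\sum_lZ_l^2\le CB$ on $\Omega$.

Suppose now that $\ln n>(2k+2)\lambda$. Then $q\le4\ln n$, $\tau\le C\ln n$, and
$$B\ge n\varepsilon\ge n^{1/(k+1)}e^{-\lambda}\ge n^{1/(2k+2)}.$$
Lemma A.2(a), together with $\delta\le B/n$ and $1/d=(B/n^2)^{1/(2k+1)}$, gives $G_l\le CB^\alpha$. So, for large $n$, $Z_l^2\le B/q$ on $\Omega$.

Put $X_l=\min(1,qZ_l^2/B)$. Since $e^x\le1+2x$ on $[0,1]$, (7.4) yields $\mathbf E\exp\sum_lX_l\le e^{Cq}$. Hence $\sum_lX_l\le(C+1)q$ outside an event of probability $e^{-q}$. On $\Omega$ this says that $\sum_lZ_l^2\le(C+1)B$.

There are at most $n$ values of $d$. So in both cases, with probability at least $1-4\varepsilon/n$,
$$Q_d(S)=\frac d{n^2}\sum_{l=1}^dZ_l^2\le Cd^{-2k}\qquad\text{for all }d\in\mathcal D,\ d\le d_*.\tag{7.5}$$
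We choose $K_1$ at least as large as this constant.

*Step 3: selection.* Assume (7.5), and let $d$ be the largest element of $\mathcal D$ not exceeding $d_*$. Then $S\in\mathcal C_d$, and therefore $S^\circ\in\mathcal C_d$. The function $f=S^\circ-S$ satisfies $d^{-1}\sum_l(\mu_lf)^2\le4K_1d^{-2k}$ and $\|f^{(k)}\|\le2\sqrt r$. Since $d>d_*/2$, Lemma A.1 gives
$$\|S^\circ-S\|\le Cd_*^{-k}=C(\lambda\bar\delta/n)^{\alpha/2}.\tag{7.6}$$

If $\delta\ge\lambda/n$, the rule (3.1) moves $S^\circ$ by at most $K_2(\lambda/n)^\alpha\le K_2(\lambda\delta/n)^{\alpha/2}$, and we are done.

If $\delta<\lambda/n$, Lemma A.2(a) gives $|g|_*<1$ for large $n$. So $S$ has a constant sign $s$, and $|S-s|\le g$. Hence
$$\|S-s\|^2\le|g|_*\,\varsigma(S)\le C\delta^{2\alpha}.$$
With (7.6) this gives $\|S^\circ-s\|\le C(\lambda/n)^\alpha$, and we take $K_2$ to be this constant. Then $\tilde S=s$, and the loss is at most $C\delta^{2\alpha}\le C(\lambda\delta/n)^\alpha$. ∎

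The loss of $\tilde S$ never exceeds $4$, and $\varepsilon/n\le(\lambda\delta/n)^\alpha$. Therefore
$$\mathcal R^*(\tilde S,S)\le C(\lambda\delta/n)^\alpha\qquad\text{for all }S\in W.\tag{7.7}$$
This proves Theorem 4.2. Taking $\varepsilon=\delta_n$, it also proves the upper bound in Theorem 4.4.

**Proof of Theorem 4.3.** Here **H** holds, and $\lambda=1$ for large $n$. Let $S\in\overline W_\varepsilon$, $\varsigma=\varsigma(S)$ and $\rho=(\varsigma/n)^{\alpha/2}$. Uniformly in $S$,
$$\rho/\varsigma=\big(n^{k/(k+1)}\varsigma\big)^{-(k+1)/(2k+1)}\to0.\tag{7.8}$$

First consider a nonrandom $u$ with $|\ln(u/\varsigma)|\le2\kappa$. Then $h\asymp\rho^{1/k}\to0$ and $\varsigma/(nh)\asymp\rho^2$. With $f=\tilde S-S$, the definition (3.2) gives
$$\hat S_u-S=(\Pi_hS-S)+\Pi_h\sum_l\eta_l\mathbf 1_{I_l}+\Pi_h\Big(f-\sum_l(\mu_lf)\mathbf 1_{I_l}\Big).\tag{7.9}$$
The operator $\Pi_h$ is a contraction. By Lemma A.1, (7.7) and Jensen's inequality, the last term has mean squared norm at most
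$$d^{-2}\mathbf E\|\dot f\|^2\le C\kappa^2h^2\rho^{2-2/k}\le C\kappa^2\rho^2.$$

By Lemma A.2(b) and (7.8),
$$\frac{d+N\int|\dot g|}{n\varsigma}\le\frac C\kappa\Big(\frac\rho\varsigma\Big)^2+C\Big(\frac\rho\varsigma\Big)^{1/k}\to0.$$
So Proposition 2.2 applies with some $\gamma=\gamma_n\to0$. Replacing $\eta_l$ by $\zeta_l$ in (7.9) produces an error with mean squared norm at most
$$\frac1d\sum_l\mathbf E(\eta_l-\zeta_l)^2\le C\gamma^{1/8}\frac{\varsigma d}n=o(\rho^2).$$

Parseval's identity gives $\|\Pi_hS-S\|^2\le rh^{2k}$ and
$$\|\Pi_h\mathbf 1_{I_l}\|^2\le d^{-2}\sum_{j\in\mathbb Z}(1-|2\pi jh|^k)_+^2\le d^{-2}\Big(1+\frac{a_k}h\Big).$$
The $\zeta_l$ are centred and orthogonal, so
$$\mathbf E\Big\|\Pi_hS-S+\Pi_h\sum_l\zeta_l\mathbf 1_{I_l}\Big\|^2\le rh^{2k}+(1+o(1))\frac{a_k\varsigma}{nh}.$$
For $u=\varsigma$, direct substitution gives $rh^{2k}+a_k\varsigma/(nh)=\mathbf l_k(r)\rho^2$. For the other admissible $u$, each of the two terms changes by a factor of at most $e^{2\kappa}$. By Minkowski's inequality,
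$$\mathbf E\|\hat S_u-S\|^2\le(\mathbf l_k(r)+C\kappa+o(1))\rho^2.\tag{7.10}$$

It remains to handle the random index. We have $|\hat\varsigma-\varsigma|\le2\|\tilde S-S\|$. By Proposition 7.1 and (7.8), $|\hat\varsigma/\varsigma-1|=o(1)$ outside an event of probability $4\varepsilon/n=o(\rho^2)$. Off that event $|\hat\imath-i_0|\le1$, where $i_0=\lfloor\kappa^{-2}\ln(1/\varsigma)\rfloor$. By convexity, and because the loss of $S_\kappa^*$ is at most $4$,
$$\mathbf E\|S^*_\kappa-S\|^2\le\kappa\sum_{i=i_0-1}^{i_0+1/\kappa}\mathbf E\|\hat S_{u_i}-S\|^2+o(\rho^2).$$
The sum has $1/\kappa+2$ terms, and each satisfies $|\ln(u_i/\varsigma)|\le2\kappa$. The theorem now follows from (7.10). ∎

## A Appendix

### A.1 Properties of Sobolev functions

**Lemma A.1.** *Let $f$ be periodic with $f^{(k)}\in L_2$, and let $\mu_l$ be probability measures on $I_l$. Put $\bar f=\sum_l(\mu_lf)\mathbf 1_{I_l}$. Then*
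$$\|f-\bar f\|\le\frac{\|\dot f\|}d,\qquad \|\dot f\|\le\|f\|^{1-1/k}\|f^{(k)}\|^{1/k},\qquad \|f\|\le2\|\bar f\|+(2/d)^k\|f^{(k)}\|.$$

**Proof.** On $I_l$ we have $|f-\mu_lf|^2\le d^{-1}\int_{I_l}\dot f^2$, which gives the first bound. The second is Hölder's inequality for the Fourier coefficients. If $\|f\|>2\|\bar f\|$, the first two bounds give $\|f\|\le(2/d)\|f\|^{1-1/k}\|f^{(k)}\|^{1/k}$. This yields the third. ∎

**Lemma A.2.** *Let $S\in W$, $g=1-S^2$ and $\varsigma=\varsigma(S)$. Then:*

(a) $|g|_*\le C\varsigma^{(2k-1)/(2k+1)}$;

(b) $\int_0^1|\dot g|\le C\varsigma^{1-1/k}$;

(c) $\sum_{l=1}^d\min(G_l^2,\tau G_l)\le C(\tau n\varsigma+n^2d^{-2k-1})$ *for every $\tau>0$.*

**Proof.** We may assume $\varsigma>0$. For $1\le i<k$, periodicity gives $|S^{(i)}|_*\le\|S^{(i+1)}\|\le\sqrt r$. So $\|g^{(k)}\|\le C$ by the Leibniz formula.

For any interval $I$ and $i\in\{0,1\}$,
$$|I|^i\sup_I|g^{(i)}|\le C\Big(\frac1{|I|}\int_Ig+|I|^{k-1}\int_I|g^{(k)}|\Big).\tag{A.1}$$
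Indeed, rescale to $|I|=1$ and let $P$ be the Taylor polynomial of $g$ of degree $k-1$ at a point of $I$. Both $|g-P|$ and $|\dot g-\dot P|$ are at most $\int_I|g^{(k)}|$. All norms on the polynomials of degree less than $k$ are equivalent, and (A.1) follows.

For (a), take $i=0$ and $|I|=\varsigma^{2/(2k+1)}$, and use the Cauchy–Schwarz inequality. For (b), take $i=1$ and sum (A.1) over a partition into $\lceil\varsigma^{-1/k}\rceil$ equal intervals.

For (c), (A.1) gives $G_l\le C\max(U_l,V_l)$, where
$$U_l=n\int_{I_l}g,\qquad V_l^2=n^2d^{-2k-1}\int_{I_l}(g^{(k)})^2.$$
Hence $\min(G_l^2,\tau G_l)\le C(\tau U_l+V_l^2)$, and it remains to sum over $l$. ∎

### A.2 Proof of Proposition 2.1

We drop the index $l$ and condition on $\mathcal G_{l-1}$. Replacing $N$ by the number of indices in the block changes $N$ and $G$ by a factor of at most two. So we may assume that the block is $\{s+1,\dots,s+N\}$, with $N\ge2$ and $g(x_j)\le G/N$ on it. If $q>N/(512\sigma^4)$, the claim follows from $|\eta|\le2$. Assume therefore that
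$$a:=32q/N\le1/(16\sigma^4).$$

The sub-Gaussian bound gives $\mathbf E\xi_1^4\le16\sigma^4$. So, for $0\le t\le a$,
$$\mathbf Ee^{-t\xi_1^2}\le1-t+8\sigma^4t^2\le e^{-t/2}.$$
By the Cauchy–Schwarz inequality, for any real $z$,
$$\mathbf Ee^{-t(z+\xi_1)^2/2}\le e^{-tz^2/2}\big(\mathbf Ee^{-2tz\xi_1}\,\mathbf Ee^{-t\xi_1^2}\big)^{1/2}\le\exp\Big(-\frac{tz^2}2+\sigma^2t^2z^2-\frac t4\Big).$$

Put $t_i=a(1-i/N)$ and $\beta=a(1+G)/(2N)+\sigma^2a^2$. For $j=s+i$, take $t=t_i$ and $z=S(x_j)y_{j-1}$. This gives
$$\mathbf E\big(e^{-t_iy_j^2/2}\,\big|\,y_0,\dots,y_{j-1}\big)\le\exp\Big(-\frac{t_{i-1}}2y_{j-1}^2+\beta y_{j-1}^2-\frac{t_i}4\Big).$$
Hence the process
$$\exp\Big(-\frac{t_i}2y_{s+i}^2+\sum_{i'=1}^i\Big(\frac{t_{i'}}4-\beta y_{s+i'-1}^2\Big)\Big),\qquad 0\le i\le N,$$
is a supermartingale with initial value at most one. Since $t_N=0$ and $\sum_{i=1}^Nt_i\ge aN/4=8q$, we obtain $\mathbf Ee^{-\beta A}\le e^{-2q}$. Consequently
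$$\mathbf P(A\le A_0)\le e^{-q},\qquad A_0=\frac q\beta=\frac{N^2}{16(1+G+64\sigma^2q)}.$$

For $x>0$ we also have $\mathbf E\exp(\pm xm/\sigma^2-x^2A/(2\sigma^2))\le1$. Therefore
$$\mathbf P(|m|>xA,\ A>A_0)\le2e^{-x^2A_0/(2\sigma^2)}.$$
The choice $x^2=2\sigma^2q/A_0$ gives the tail bound. Since $q(G+q)\le q^2(1+G)$ for $q\ge1$, integrating the tail gives the moment bound. ∎

### A.3 Proof of Proposition 2.2

Let $o_l=N\int_{I_l}|\dot g|$ and $\varsigma=\varsigma(S)$. By (2.2),
$$\sum_l(1+o_l)\le\gamma^2n\varsigma,\qquad \sum_lG_l\le n\varsigma+\sum_lo_l\le(1+\gamma^2)n\varsigma.$$
Call a block *regular* if $1+o_l\le\gamma G_l$. Over the other blocks, the sum of $1+G_l$ is at most $2\gamma n\varsigma$. On them we put $\zeta_l=0$ and use the moment bound of Proposition 2.1. It therefore suffices to construct, on each regular block, a martingale difference $\zeta$ with
$$\mathbf E\zeta^2\le(1+\gamma^{1/4})\frac G{N^2},\qquad \mathbf E(\eta-\zeta)^2\le C\gamma^{1/8}\frac G{N^2}.\tag{A.2}$$

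Again we drop $l$ and condition on $\mathcal G_{l-1}$. Let the block be $\{s+1,\dots,t\}$, so that $|t-s-N|\le1$. Put
$$g_+=G/N,\qquad U=N+y_s^2,\qquad H=U/g_+\ge N^2/G.$$
Regularity gives $N\ge G\ge1/\gamma$, and $(1-\gamma)g_+\le g\le g_+$ on the block. Squaring (1.1) and summing over the block yields
$$\sum g(x_j)y_{j-1}^2=y_s^2-y_t^2+\sum\xi_j^2+2\sum S(x_j)y_{j-1}\xi_j.\tag{A.3}$$
Taking expectations shows that $\mathbf EA\le4H$. Next,
$$\mathbf Ey_t^2\le e^{-G/4}y_s^2+\frac{2N}G\le4\gamma U,\qquad \mathbf E\Big|\sum\xi_j^2-N\Big|\le C\sqrt N\le C\sqrt\gamma\,U,$$
$$\mathbf E\Big|\sum S(x_j)y_{j-1}\xi_j\Big|\le2\sqrt H\le2\sqrt\gamma\,U,\qquad \mathbf E\Big|g_+A-\sum g(x_j)y_{j-1}^2\Big|\le4\gamma U.$$
Substituting these bounds in (A.3), we obtain
$$\mathbf E|A/H-1|\le C\sqrt\gamma.\tag{A.4}$$

Define the stopped sum
$$\zeta=\frac1H\sum_{j=s+1}^ty_{j-1}\xi_j\,\mathbf 1\Big\{\sum_{i=s+1}^jy_{i-1}^2\le(1+\gamma^{1/4})H\Big\}.$$
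The indicators are predictable. Hence $\mathbf E\zeta=0$ and $\mathbf E\zeta^2\le(1+\gamma^{1/4})/H$, which gives the first part of (A.2). Also $\mathbf Ee^{x\zeta}\le e^{\sigma^2x^2/H}$ for all real $x$, so $\mathbf E\zeta^4\le CG^2/N^4$.

Let $E=\{|A/H-1|\le\gamma^{1/4},\ |\zeta|\le g_+/8\}$. By (A.4) and the Markov and Chebyshev inequalities,
$$\mathbf P(E^c)\le C\gamma^{1/4}+128/G\le C\gamma^{1/4}.$$
On $E$ we have $m=H\zeta$, and by (2.1) $|m|/A\le g_+/4\le1-|\mu S|$. So the projection onto $[-1,1]$ is inactive, $\eta=\zeta H/A$, and $|\eta-\zeta|\le2\gamma^{1/4}|\zeta|$.

On $E^c$, the Cauchy–Schwarz inequality and the fourth moment bounds for $\eta$ and $\zeta$ give
$$\mathbf E(\eta-\zeta)^2\mathbf 1_{E^c}\le C\gamma^{1/8}G/N^2.$$
This proves (A.2), and with it Proposition 2.2. ∎
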